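# On the Computational Complexity of Blind Code Detection Beyond Rank $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding, among all binary linear codes of dimension $k$, one whose total distance from $N$ observed words is minimum. Balatsoukas-Stimming and Filos-Ratsikas solved it in polynomial time when the observations have rank at most $k$. We prove that, under the Exponential Time Hypothesis (ETH), an exact solution at rank $k+1$ already requires time $2^{2^{\Omega(k)}}$, even if any polynomial factor in the input size is allowed. If one restricts the number of observations instead of their rank, ETH gives the bound $2^{\Omega(k(N-k))}$ whenever $N-k$ tends to infinity with $k$, subject to a mild regularity condition. Exhaustive search matches both bounds up to the constants hidden in $\Omega$.

## I. Introduction

A receiver that intercepts a transmission may know the length and dimension of the channel code without having a list of candidates. A natural rule is then to select the code that explains the received words with the fewest bit errors. This is the Minimum Distance Code Detection (MDCD) problem over the set $\mathcal{LC}_k$ of all binary linear codes of dimension $k$, formulated by Valembois [2]. Balatsoukas-Stimming and Filos-Ratsikas [1, Sec. IV] showed that it is solvable in polynomial time when the $N\times n$ observation matrix $X$ has rank at most $k$, and in particular when $N\le k$. We ask how far these two conditions can be relaxed.

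For $k+1$ independent observations, the optimum is the minimum distance of the code that they span. The problem is therefore NP-hard [2], [3], and it inherits conditional lower bounds that are exponential in $k$ [4], [5]. However, these instances can be solved in time $2^k\,\mathrm{poly}(n)$, which suggests that rank $k+1$ might be tractable for codes of small dimension. NP-hardness is also known for $k=1$ [6], [7], but with observations of unbounded rank. Ban et al. [8] derive from ETH a doubly exponential bound for a generalized factorization problem that includes the Boolean semiring. Over finite fields, their bound, which covers constant-factor approximation, is $2^{k^\delta}$ for some $\delta>0$. The parameterization by $k$ and the number of errors is studied in [9].

*Contributions:* Section II recalls two exhaustive searches, which take time $2^{O(k2^k)}\mathrm{poly}(n,N)$ when $\operatorname{rank}(X)=k+1$ and $2^{O(kt)}\mathrm{poly}(n,N)$ when $N=k+t$. In Section III we show that, under ETH, the first case requires time doubly exponential in $k$. To our knowledge, only singly exponential bounds were known at this rank. We also show, unconditionally, that at rank $k+1$ the best code inside the span of the observations can be worse than the optimum by a factor $\Omega(k)$. In Section IV we show that, under ETH, the exponent $kt$ has the right order for every sufficiently regular $t=t(k)\to\infty$, however slowly it grows. Both time bounds concern exact solutions in the worst case, and they use instances whose block length is exponential in $k$ and in $N$, respectively. Section V lists open problems.

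## II. Blind Code Detection Background

### A. Minimum Distance Code Detection

Ranks and matrix operations are over $\mathbb F=\mathbb F_2$, and logarithms are binary. We write $|\cdot|$ for the Hamming weight of a vector or matrix, and $d(x,C)=\min_{c\in C}|x+c|$.

> **Minimum Distance Code Detection (MDCD) over $\mathcal{LC}_k$**
>
> **Input:** A binary $N\times n$ matrix $X$ with rows $x_1,\dots,x_N$, and an integer $k\le n$.
>
> **Output:** A generator matrix of a $k$-dimensional code $C$ that minimizes $\sum_i d(x_i,C)$.

We denote the minimum by $\mathrm{OPT}_k(X)$. It can be computed from an optimal code in time $2^k\mathrm{poly}(n,N)$. Since row rank equals column rank, for $k\le\min(n,N)$ we have

$$
\mathrm{OPT}_k(X)=\min_{\operatorname{rank}Y\le k}|X+Y|=\min_{U\subseteq\mathbb F^N,\ \dim U=k}\ \sum_{j=1}^n d(x^j,U),\tag{1}
$$

where $x^j$ is the $j$-th column of $X$. The middle expression is Valiant's matrix rigidity [10].

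We may give row $i$ a positive integer weight $\mu_i$ and column $j$ a positive integer weight $\nu_j$, so that changing entry $(i,j)$ costs $\mu_i\nu_j$. This is equivalent to repeating the rows and columns, which preserves the rank. Indeed, all rows of $Y$ that approximate copies of one row of $X$ can be replaced by the best of them, and the same can then be done for columns.

### B. Exhaustive Search and ETH

There are fewer than $4\cdot2^{kt}$ subspaces of dimension $k$ in $\mathbb F^{k+t}$. By (1), MDCD with $N=k+t$ is thus solvable in time $2^{k(t+1)}\mathrm{poly}(n,N)$. If $\operatorname{rank}(X)=k+1$, there are at most $2^{k+1}$ distinct rows. Merging equal rows into weighted ones gives time $2^{O(k2^k)}\mathrm{poly}(n,N)$.

ETH [11] asserts that, for some $\sigma>0$, no deterministic algorithm decides 3-SAT on $M$ variables in time $O(2^{\sigma M})$. We assume that clauses are distinct, so that there are $O(M^3)$ of them.

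## III. The MDCD Problem for $\operatorname{rank}(X)=k+1$

In this section, we show that one unit of excess rank suffices for doubly exponential hardness.

**Theorem 1.** *Assume ETH. There is a constant $c>0$ such that no algorithm solves MDCD over $\mathcal{LC}_k$ on all instances with $\operatorname{rank}(X)=k+1$ in time $2^{2^{ck}}(nN)^{O(1)}$.*

Our starting point is the following problem, which Roth and Viswanathan proved NP-hard [12]. Here $\mathbf 1$ is an all-ones column vector.

> **Gale–Berlekamp Decoding**
>
> **Input:** A binary $a\times b$ matrix $R$.
>
> **Output:** $\mathrm{GB}(R)=\min_{\alpha\in\mathbb F^a,\ \beta\in\mathbb F^b}|R+\alpha\mathbf 1^T+\mathbf 1\beta^T|$.

We first show that this problem remains hard when $R$ has logarithmic rank. The main difficulty is then to make a code that gives up just one dimension lose all of $R$. This relies on the fact that the best code need not lie in the span of the observations.

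**Example 1.** The observations $011$, $101$, $110$ have rank $2$. Each one-dimensional subcode of their span has total distance $4$ from them. The repetition code has total distance $3$, and the corresponding error matrix is the identity.

Lemma 3 constructs large matrices for which adding the identity is the unique cheapest way to lower the rank. Lemma 4 uses this forced correction of full rank to hide $R$.

In the first lemma, the use of Hadamard blocks to simulate absent entries follows [12]. Representing a sparse pattern by polynomials with prescribed roots is a standard device from the study of sign rank [13].

**Lemma 2.** *From a simple graph with $v$ vertices and at least one edge, one can compute in polynomial time a matrix $R$ of rank $O(\log v)$ such that the size of a maximum cut is computable from $\mathrm{GB}(R)$ in polynomial time.*

*Proof:* Let the graph have $m$ edges, and let $q$ be the least power of two with $q\ge4m^2v^2$. Identify the vertices with distinct elements of $\mathbb F_q$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F$ be the trace. For each edge $e=\{u_1,u_2\}$, choose $\gamma_e$ with $\operatorname{Tr}(\gamma_e(u_1+u_2))=1$. Index the rows by $(e,\lambda)$ and the columns by $(u,\xi)$, where $u$ is a vertex and $\lambda,\xi\in\mathbb F_q$. Set

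$$
R_{(e,\lambda),(u,\xi)}=\operatorname{Tr}\big(\lambda\xi(u+u_1)(u+u_2)+\gamma_eu\big).
$$

Each row is an $\mathbb F$-linear function of $(\xi u^2,\xi u,\xi,u)$, so $\operatorname{rank}R\le4\log q$. With $a=mq$ and $b=vq$,

$$
ab-2\,\mathrm{GB}(R)=\max_{x\in\{\pm1\}^a,\ y\in\{\pm1\}^b}\ \sum_{i,j}x_iy_j(-1)^{R_{ij}}.
$$

If $u\notin e$, the signs in block $(e,u)$ form a Hadamard matrix, so the block contributes at most $q^{3/2}$ in absolute value. Together, these blocks contribute at most $mvq^{3/2}\le q^2/2$ in absolute value.

The two remaining blocks of an edge are constant and have opposite signs. Their total contribution is

$$
q^2\sum_{e=\{u_1,u_2\}}(-1)^{\operatorname{Tr}(\gamma_eu_1)}\,\bar x_e(\bar y_{u_1}-\bar y_{u_2}),
$$

where $\bar x_e,\bar y_u\in[-1,1]$ are block averages. This expression is multilinear, so it is maximized with all averages equal to $\pm1$. Its maximum is therefore $2q^2$ times the size of a maximum cut. Hence that size is the integer nearest to $(ab-2\,\mathrm{GB}(R))/(2q^2)$. ∎

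For even $h\ge0$, let $\Theta$ be the $h\times h$ block diagonal matrix with blocks $\begin{bmatrix}0&1\\1&1\end{bmatrix}$. Then $\Theta^2=\Theta+I$ and $\Theta^3=I$. For $w=2s+1+h$ and an invertible $w\times w$ matrix $T$, define

$$
\begin{aligned}
Y_0&=T\operatorname{diag}(0_{s+1},I_s,\Theta)\,T^{-1},\\
X_0&=Y_0+I=T\operatorname{diag}(I_{s+1},0_s,\Theta^2)\,T^{-1}.
\end{aligned}\tag{2}
$$

Thus $\operatorname{rank}Y_0=s+h$ and $\operatorname{rank}X_0=s+h+1$.

**Lemma 3.** *Let $s\ge20000h$, and let $T$ be a uniformly random invertible matrix. With probability tending to $1$ as $s\to\infty$, uniformly in $h$:*

1. *The row and column spaces of $X_0$ and $Y_0$ have minimum distance greater than $w/20$.*
2. *The only matrix of rank at most $s+h$ within Hamming distance $w$ of $X_0$ is $Y_0$.*

*Proof:* Each of the four spaces is a uniformly random subspace of some fixed dimension at most $0.6w$. It contains a given nonzero vector with probability at most $2^{-0.4w}$. There are at most $2^{0.3w}$ vectors of weight at most $w/20$, so a union bound gives the first property.

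For the second property, put $\rho=\lfloor w/6400\rfloor$ and consider a matrix $E$ with $|E|\le w$. We must show that $\operatorname{rank}(X_0+E)\le s+h$ implies $E=I$.

*Case 1: $E$ or $E+I$ has rank at most $\rho$.* This case follows deterministically from the first property. We use the fact that the ranks of two matrices add if their row spaces intersect trivially and so do their column spaces. To see this, concatenate their full-rank factorizations.

Let $Z\in\{X_0,Y_0\}$, and let $F$ satisfy $|F|\le2w$ and $\operatorname{rank}F\le\rho$. Delete from both matrices the rows and columns in which $F$ has weight greater than $w/(40\rho)$, and call the results $Z^\circ$ and $F^\circ$. At most $80\rho\le w/80$ rows and at most $w/80$ columns are deleted.

By the first property, deleting the rows preserves the rank of $Z$, and hence its row space. Deleting the columns then punctures this space injectively. So $Z^\circ$ has the rank of $Z$, and its row space has minimum distance greater than $w/40$. In contrast, every vector in the row space of $F^\circ$ is a sum of at most $\rho$ rows, so it has weight at most $w/40$. The same statements hold for columns. Therefore

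$$
\operatorname{rank}(Z+F)\ge\operatorname{rank}(Z^\circ+F^\circ)=\operatorname{rank}Z+\operatorname{rank}F^\circ.\tag{3}
$$

If $\operatorname{rank}E\le\rho$, then (3) with $Z=X_0$ and $F=E$ gives $\operatorname{rank}(X_0+E)>s+h$.

Otherwise, take $Z=Y_0$ and $F=E+I$, and suppose that $X_0+E=Y_0+F$ has rank at most $s+h$. By (3), $F^\circ=0$, so $F$ has at most $w/40$ ones on the diagonal. Since $|F+I|\le w$, it has no more ones off the diagonal than on it. Thus $|F|\le w/20$, and the row and column spaces of $F$ intersect those of $Y_0$ trivially. The ranks of $Y_0$ and $F$ therefore add, which forces $F=0$ and $E=I$.

*Case 2: $E$ and $E+I$ both have rank greater than $\rho$.* Fix such an $E$, and let $\tau_j$ be the $j$-th column of $T$. By (2), the column space of $X_0+E$ contains

$$
(E+I)\tau_j\quad(1\le j\le s),\qquad E\tau_j\quad(s+2\le j\le2s+1).\tag{4}
$$

For the moment, let $T$ be uniform among all $w\times w$ matrices. Then (4) consists of $s$ independent uniform samples from each of the column spaces of $E$ and $E+I$. Call these spaces $V_1,V_2$, with $\dim V_1\ge\dim V_2>\rho$. Since $V_1+V_2=\mathbb F^w$, we have $\dim V_1\ge s$.

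Put $g=\lfloor\rho/3\rfloor$, so that $g\ge2h$. We reveal $s+g$ samples in such a way that each one, conditioned on its predecessors, lies in their span with probability at most $2^{-g}$.

- If $\dim V_1\ge s+2g$, reveal $g$ samples from $V_2$ and then $s$ from $V_1$. At every step, the dimension of the sampled space exceeds the number of predecessors by at least $g$.
- If $\dim V_1<s+2g$, reveal $s-g$ samples from $V_1$, to which the same argument applies, and then $2g$ from $V_2$. The latter are uniform in $\mathbb F^w/V_1$, which has dimension at least $3g$.

If the samples span at most $s+h$ dimensions, then at least $g/2$ of them lie in the span of their predecessors. This has probability at most $2^w2^{-g^2/2}$. Conditioning on $T$ being invertible multiplies the bound by less than $4$. There are at most $(w^2+1)^w$ choices of $E$, and $g=\Omega(w)$, so a union bound completes the proof. ∎

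We now describe the reduction. Let $R$ be an $a\times b$ matrix of rank at most $h$, and write $R=AB$ with inner dimension $h$. Let $T_2$ consist of the last $h$ columns of $T$, and let $S_2$ consist of the last $h$ rows of $T^{-1}$. Define

$$
\mathcal M(Z,W)=\begin{bmatrix}Z&T_2B&0\\AS_2&W&\mathbf 1\\0&\mathbf 1^T&0\end{bmatrix},\qquad X=\mathcal M(X_0,A\Theta B),\qquad k=s+h+2.
$$

Let $\mu=ab+1$. Give the rows in the three block rows the weights $\mu$, $1$ and $(w+1)\mu^2$, respectively, and weight the columns in the same way.

**Lemma 4.** *If $T$ has the second property of Lemma 3, then $\operatorname{rank}X=k+1$, and the weighted optimum is $\mathrm{OPT}_k(X)=w\mu^2+\mathrm{GB}(R)$.*

*Proof:* From (2), we have $S_2T_2=I$ and

$$
S_2=\Theta S_2X_0=\Theta^2S_2Y_0,\qquad T_2=X_0T_2\Theta=Y_0T_2\Theta^2.
$$

For $Z\in\{X_0,Y_0\}$, we can therefore eliminate $AS_2$ with the first block row and then $T_2B$ with the first block column. Writing $r(V)=\operatorname{rank}\begin{bmatrix}V&\mathbf 1\\\mathbf 1^T&0\end{bmatrix}$, we obtain

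$$
\begin{aligned}
\operatorname{rank}\mathcal M(X_0,W)&=s+h+1+r(W+A\Theta B),\\
\operatorname{rank}\mathcal M(Y_0,W)&=s+h+r(W+A\Theta^2B).
\end{aligned}\tag{5}
$$

Using the border to clear the first row and column of $V$ shows that $r(V)\ge2$, with equality exactly when $V$ has the form $\alpha\mathbf 1^T+\mathbf 1\beta^T$. In particular, $\operatorname{rank}X=k+1$.

By (5), $\mathcal M(Y_0,W)$ has rank at most $k$ exactly when $W=A\Theta^2B+\alpha\mathbf 1^T+\mathbf 1\beta^T$ for some $\alpha,\beta$. Since $A\Theta B+A\Theta^2B=R$, the cheapest such matrix costs $w\mu^2+\mathrm{GB}(R)$, which is less than $w\mu^2+\mu$.

It remains to show that every $Y$ of rank at most $k$ and cost less than $w\mu^2+\mu$ has the form $\mathcal M(Y_0,W)$. The weights force $Y$ to agree with $X$ in the last row and the last column. They also force its upper left block $Z$ to be within distance $w$ of $X_0$. Keeping only one middle row and one middle column gives the submatrix

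$$
\begin{bmatrix}Z&*&0\\ *&*&1\\0&1&0\end{bmatrix},
$$

whose rank is $\operatorname{rank}Z+2$. Hence $\operatorname{rank}Z\le s+h$, and so $Z=Y_0$. This block costs $w\mu^2$. The remaining budget is less than $\mu$, so the blocks $T_2B$ and $AS_2$ are unchanged. ∎

*Proof of Theorem 1:* Reduce a 3-SAT formula on $M$ variables to Max-Cut on a simple graph of polynomial size [14], and apply Lemma 2. The resulting matrix has rank at most $h=4\log q=\Theta(\log M)$, where we pad the graph to at least $M$ vertices if necessary. Put $s=20000h$. For large $M$, a matrix $T$ as in Lemma 3 exists. It can be found by trying all $T$ and all $E$, in time $2^{O(w^2)}=2^{O(\log^2M)}$.

Replacing the weights in Lemma 4 by repetitions gives an instance of rank $k+1$ with $n,N=M^{O(1)}$ and $k\le C\log M$, for an absolute constant $C$. Its optimum determines whether the formula is satisfiable. An algorithm as in the theorem, with $c=1/(2C)$, would thus decide 3-SAT in time $2^{O(\sqrt M)}$, contradicting ETH. ∎

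The algorithm of [1] builds its generator matrix from the observations. Its natural extension to rank $k+1$ tries all $2^{k+1}-1$ subcodes of dimension $k$ in their span. Lemma 3 shows, without any complexity assumption, how much this can lose.

**Corollary 5.** *For every sufficiently large $k$, there is a $(2k+1)\times(2k+1)$ matrix $X$ of rank $k+1$ such that every $k$-dimensional subcode of its row space has total distance greater than $\frac{k}{200}\mathrm{OPT}_k(X)$ from the observations.*

*Proof:* Take $X=X_0$ with $h=0$ and $s=k$, so that $\mathrm{OPT}_k(X)=w=2k+1$. A subcode of codimension one is the kernel of a linear functional on the row space. The observations outside it are thus indexed by the support of a nonzero vector in the column space, and there are more than $w/20$ of them. Each is at distance greater than $w/20$ from the subcode. The total exceeds $w^2/400>kw/200$. ∎

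The order of this factor is optimal, since Dan et al. [7] showed that some $k$ observations always span a code whose cost is $O(k)\cdot\mathrm{OPT}_k(X)$.

## IV. The MDCD Problem for $N=k+t$

The instances of Section III have many dependent observations. We now count the observations themselves, and show that each one beyond the $k$-th contributes order $k$ to the exponent.

**Theorem 6.** *Assume ETH. There is a constant $c>0$ with the following property. Let $t(k)$ be an unbounded, positive integer function, computable in time $\mathrm{poly}(k)$, with $t(k)\le t(k+1)\le2t(k)$. Then no algorithm solves MDCD over $\mathcal{LC}_k$ on all instances with $N=k+t(k)$ in time $2^{ck\,t(k)}(nN)^{O(1)}$.*

The reduction passes through the following problem. Auxiliary notation is local to this section.

> **Linear Map Fitting (LMF)**
>
> **Input:** Integers $\kappa,\tau$ and a list $\mathcal L$ of pairs $(p,y)\in(\mathbb F^\kappa\setminus\{0\})\times\mathbb F^\tau$, with repetitions allowed.
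>
> **Output:** The maximum $\operatorname{val}(\mathcal L)$, over linear maps $A:\mathbb F^\kappa\to\mathbb F^\tau$, of the number of pairs with $Ap=y$.

**Lemma 7.** *3-SAT on at most $\lfloor\kappa/3\rfloor\lfloor\tau/3\rfloor$ variables reduces to LMF with parameters $\kappa,\tau$ in time $2^\tau\mathrm{poly}(\kappa,\tau)$.*

*Proof:* Add unused variables if necessary, and split the variables into $\lfloor\kappa/3\rfloor$ groups of size $\lfloor\tau/3\rfloor$. Choose three disjoint *slots* of this size among the $\tau$ output coordinates. Assign to group $j$ its own three unit vectors $e_{j,1},e_{j,2},e_{j,3}\in\mathbb F^\kappa$. Impose the following constraints.

- Each $Ae_{j,i}$ vanishes outside slot $i$.
- The three slots of each $A(e_{j,1}+e_{j,2}+e_{j,3})$ are equal.
- For each clause, with its $i$-th literal in group $j_i$, the vector $A(e_{j_1,1}+e_{j_2,2}+e_{j_3,3})$ satisfies the clause when the $i$-th literal is read from slot $i$.

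The first two types say that $A$ stores three copies of one assignment. Hence all constraints can be met exactly when the formula is satisfiable.

Each constraint has the form $Ap\in S$. Replace it by the pairs $(p,y)$ with $y\in S$. Exactly one of them is fitted if the constraint holds, and none otherwise. So the formula is satisfiable exactly when $\operatorname{val}(\mathcal L)$ equals the number of constraints. ∎

We use the last form of (1), in which the unknown is a subspace $U$. The next lemma forces $U$ to represent a linear map without favoring any particular map. Its linearity step is in the spirit of [15].

Let $\Sigma=\mathbb F^b$. The weight of an element of $\mathbb F^L\times\Sigma^m$ is the number of nonzero bits in its first part plus the number of nonzero symbols in its second part. For $a\in\Sigma$, let $a^m$ denote $(a,\dots,a)$.

**Lemma 8.** *Let $G:\mathbb F^r\to\mathbb F^L$ be linear, with $|Gu|>12m$ for all $u\ne0$. Among the $r$-dimensional subspaces $U\subseteq\mathbb F^L\times\Sigma^m$, the average*

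$$
f(U)=\mathbb E_{u\in\mathbb F^r,\ a\in\Sigma}\ d\big((Gu,a^m),U\big)
$$

*is minimized exactly by the spaces $U_A=\{(Gu,Au):u\in\mathbb F^r\}$, where $A:\mathbb F^r\to\Sigma^m$ is linear.*

*Proof:* The point of $U_A$ nearest to $(Gu,a^m)$ is $(Gu,Au)$. So $f(U_A)=m(1-2^{-b})$ for every $A$.

Now suppose that $f(U)\le m$, and let $\delta(u)=d((Gu,0),U)$. The average of $\delta$ is at most $2m$. Averaging the inequality $\delta(u)\le\delta(u')+\delta(u+u')$ over $u'$ gives $\delta(u)\le4m$ for every $u$.

Choose $\phi(u)\in U$ within distance $4m$ of $(Gu,0)$. The distance of $G$ makes $\phi$ injective, and hence a bijection onto $U$. If $\phi(u)+\phi(u')=\phi(u'')$, then $|G(u+u'+u'')|\le12m$, so $u''=u+u'$. Thus $\phi$ is linear, say $\phi(u)=(Gu+Hu,Au)$.

The point $(Gu,a^m)$ is within $5m$ of $\phi(u)$ and more than $8m$ from every other point of $U$. Therefore $f(U)=\mathbb E_u|Hu|+m(1-2^{-b})$, which is minimal exactly when $H=0$. ∎

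**Lemma 9.** *For all sufficiently large $k$ and $t$, one can compute $\kappa\ge k/3$ and $\tau$ with $t/1024\le\tau\le t$ such that LMF with parameters $\kappa,\tau$ and $|\mathcal L|=2^{O(k+t)}$ reduces, in time $2^{O(k+t)}$, to computing $\mathrm{OPT}_k(X)$ with $N=k+t$.*

*Proof:* We arrange the columns of $X$ in at most four *levels*. Each column is repeated more than $N$ times the total number of columns in later levels, counted with repetitions. An optimal subspace then minimizes the costs of the levels in lexicographic order. Each level will have $2^{O(N)}$ columns, so $n=2^{O(N)}$. The optimal costs of all levels but the last will be known, so the cost of the last can be read from $\mathrm{OPT}_k(X)$.

Set

$$
\eta=2^{-9},\quad\kappa=\lfloor k/2\rfloor-1,\quad b=\max\{1,\lfloor\log(k/t)\rfloor\},\quad m=\lfloor\eta t/b\rfloor.
$$

*Case 1: $m=0$.* Put $\tau=\lfloor\eta t\rfloor$. For large $t$ we have $b>\eta t\ge2$, so $2^\tau\le k/t\le k/2$. We construct $k+\tau$ observations and add $t-\tau$ zero observations, which do not affect the optimum.

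The first level consists of all $(p,y)\in\mathbb F^k\times\mathbb F^\tau$ with $p\ne0$. A $k$-dimensional subspace $U$ contains at most $2^k-1$ of these columns. So this level costs at least $(2^k-1)(2^\tau-1)$. Equality holds exactly when $U$ is the graph $\{(p,Ap)\}$ of a linear map and all these columns are within distance one of $U$. The distance condition holds whenever every vector of $\mathbb F^\tau$ is a column of $A$. This can be arranged with the last $k-\kappa$ columns of $A$, leaving the first $\kappa$ arbitrary.

The second level is $\mathcal L$, with each $p$ padded by zeros. Its optimal cost is $|\mathcal L|-\operatorname{val}(\mathcal L)$.

*Case 2: $m\ge1$.* Put $\tau=mb$ and identify $\mathbb F^\tau$ with $\Sigma^m$. Let

$$
D=12m+1,\qquad L_1=\kappa+t-\tau-25m,\qquad L_2=25m+1.
$$

We have $L_1\le N$ and $L_1-\kappa\ge t/2$. Moreover, $N\le2^{b+2}t$ and $m\ge\eta t/(2b)$, so $N/m\le2^{4b}/\eta$. Consequently,

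$$
\sum_{i\le12m}\binom Ni\le(N/m)^{12m}\le2^{156\eta t}<2^{t/2}.
$$

The greedy Gilbert–Varshamov construction therefore gives, in time $2^{O(N)}$, an injective linear map $G_1:\mathbb F^\kappa\to\mathbb F^{L_1}$ of minimum distance at least $D$. For $\gamma\in\mathbb F$, let $G(p,\gamma)$ be $G_1p$ followed by $L_2$ copies of $\gamma$. Then $G$ satisfies the hypothesis of Lemma 8 with $r=\kappa+1$.

To realize the metric of that lemma, define a surjection $\pi:\mathbb F^N\to\mathbb F^{L_1+L_2}\times\Sigma^m$. It copies $L_1+L_2$ coordinates, maps each of $m$ blocks of $2^b-1$ coordinates to its Hamming syndrome, and ignores the rest. The number of ignored coordinates is $k-\kappa-1-m(2^b-1-b)$. This is nonnegative, because the last term vanishes for $b=1$ and is at most $\eta k$ otherwise. The kernel of $\pi$ has dimension $k-\kappa-1$, and the weight of a point is the least Hamming weight of its preimages.

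The first level is a basis of $\ker\pi$. It forces the optimal subspace to contain $\ker\pi$. We may thus work with its $(\kappa+1)$-dimensional image, and specify the other columns by their images under $\pi$.

The second level consists of all $(Gu,a^m)$. By Lemma 8, it leaves exactly the spaces $U_A$.

Fix a nonzero $a_0\in\Sigma$. The third level is the single column $(G(0,1),a_0^m)$. It leaves exactly the maps $A(p,\gamma)=A_1p+\gamma a_0^m$, with $A_1$ arbitrary.

Finally, fix $z\in\mathbb F^{L_2}$ of weight $D+m-1$, so that its complement has weight $D$. For each $(p,y)\in\mathcal L$, the fourth level contains

$$
(G_1p,z,y)\qquad\text{and}\qquad(G_1p,0,y+a^m)\quad\text{for all }a\ne a_0.
$$

Write $v=A_1p+y$. The first column is at distance $D+m-1+|v|$ from the point of $U_A$ indexed by $(p,0)$, and at distance $D+|v+a_0^m|$ from the point indexed by $(p,1)$. Every other point is at distance at least $2D>D+m$. Its distance from $U_A$ is therefore

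$$
D+|v+a_0^m|-[v=0],
$$

where $[\cdot]$ is the indicator. The other columns are at distances $|v+a^m|$. Since $\sum_{a\in\Sigma}|v+a^m|=m(2^b-1)$, the optimal cost of the fourth level is $|\mathcal L|\big(D+m(2^b-1)\big)-\operatorname{val}(\mathcal L)$. ∎

*Proof of Theorem 6:* By Lemmas 7 and 9, there is an absolute constant $c_0>0$ such that, for large $k$ and $t$, 3-SAT on at most $c_0kt$ variables reduces in time $2^{O(k+t)}$ to MDCD with $N=k+t$.

Given a formula on $M$ variables, choose the least $k$ with $c_0k\,t(k)\ge M$. For large $M$, the regularity of $t$ gives $k\,t(k)\le4M/c_0$. Both $k$ and $t(k)$ tend to infinity with $M$, so $k+t(k)=o(M)$. An algorithm as in the theorem would thus decide the formula in time $2^{4cM/c_0+o(M)}$. This contradicts ETH for $c<\sigma c_0/4$. ∎

## V. Open Problems

### A. The Constants in the Exponents

At rank $k+1$, exhaustive search takes time $2^{2^{(1+o(1))k}}\mathrm{poly}(n,N)$, whereas the constant in Theorem 1 is very small. We do not know the optimal constant, either there or in Theorem 6.

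### B. An Explicit Version of Lemma 3

Choosing $T$ at random shows that the case of rank $k+1$ with $k=O(\log n)$ is NP-hard under randomized Turing reductions. Constructing a suitable $T$ deterministically in time $2^{O(w)}$ would remove the randomness.

### C. Short Block Lengths

The doubly exponential behavior requires exponentially many rows and columns, by the search of Section II and its transposed version. No such obstacle applies to Theorem 6. It would be interesting to obtain the exponent $\Omega(kt)$, for all polynomially bounded $t(k)$, with $n$ polynomial in $k$.

## VI. Conclusion

Under ETH, the polynomial-time case of [1] ends in two different ways. When the number of observations exceeds $k$ by a regularly growing amount $t$, the optimal exponent for exact detection over $\mathcal{LC}_k$ is of order $kt$. When only the rank is restricted, an excess of one already makes the dependence on $k$ doubly exponential.
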